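# ON THE MIDPOINT ARGUMENT FOR MINIMIZING SEQUENCES AND A PARTITION THEOREM CHARACTERIZING SUPERREFLEXIVITY

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

In this paper we determine the real Banach spaces in which the classical proof of convergence of minimizing sequences can be carried out for a bounded function on the unit ball. For the functions of Poljak [15], and for the uniformly convex functions in Theorem 4.1 of Tagawa [17], convergence follows from one property: if $f(x)$, $f(y)$ and $f(\frac{x+y}{2})$ are all close to a level $d$, then $x$ is close to $y$. We shall show that a bounded function with this property exists on the unit ball only if the space is superreflexive. No convexity, continuity or measurability is assumed. This follows from a partition theorem, which is our main result.

*If a Banach space is not superreflexive and its unit ball is divided into finitely many arbitrary sets, then for every $\varepsilon<2$ one of the sets contains points $x$, $y$ and $\frac{x+y}{2}$ with $\|x-y\|\geq\varepsilon$. In a superreflexive space, for every $\varepsilon>0$ some finite partition avoids such points.*

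Superreflexivity is equivalent to the existence of an equivalent uniformly convex norm (Enflo [6]). It is known to follow from uniform non-squareness (James [11], [12]), from the existence of a continuous uniformly convex function (Borwein, Guirao, Hájek and Vanderwerff [4]), and from the existence of a bounded, possibly non-convex function on the ball satisfying a uniform midpoint inequality (Grelier and Raja [8]). In these results the function *decreases* at midpoints. A partition gives no such inequality to iterate.

On the combinatorial side, spheres and thin shells were used to avoid midpoints by Behrend [1] and by Erdős et al. [7]. The Hales–Jewett theorem [9] gives our conclusion for spaces containing the $\ell_\infty^n$ uniformly. As far as we know, the result is new even for $\ell_1$. Stabilization theorems for uniformly continuous functions, such as that of [13], give only approximate conclusions. The difference matters, since the exact conclusion holds for the unit ball of $\ell_1$ and fails for its positive face.

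Section 2 contains the definitions and two examples. In Section 3 we shall prove a Ramsey theorem for finite sequences of rationals, and in Section 4 we deduce the main theorem. In Section 5 we characterize super weak compactness of symmetric convex sets in the same way.

## § 2. Midpoint separating functions.

Let $C$ be a convex subset of a real Banach space $X$. The closed unit ball of $X$ is denoted by $B_X$.

DEFINITION 2.1. A function $f:C\to\mathbb R$ is *midpoint separating* if for every real $d$ and every $\varepsilon>0$ there is $\delta=\delta(d,\varepsilon)>0$ such that, for $x,y\in C$,

$$f(x),\ f(y),\ f\Big(\frac{x+y}{2}\Big)\in(d-\delta,d+\delta)\qquad\text{implies}\qquad\|x-y\|<\varepsilon .$$

Suppose that such an $f$ is quasi-convex, and let $\{x_n\}$ be a minimizing sequence on a convex subset of $C$ where the infimum $d$ is finite. Then

$$d\leq f\Big(\frac{x_n+x_m}{2}\Big)\leq\max\{f(x_n),f(x_m)\},$$

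so $\{x_n\}$ is a Cauchy sequence. This is the midpoint argument of the title.

A uniformly quasi-convex function in Poljak's sense, with a non-decreasing modulus, is plainly midpoint separating. So is the restriction to $B_X$ of a function satisfying the hypotheses of [17, Theorem 4.1]. Indeed, such a function is convex and Lipschitz on bounded sets. If $d>\inf_X f$, a slight contraction towards a point where $f<d$ moves $x$ and $y$ into $\{f\leq d\}$, and Tagawa's midpoint inequality applies. The level $d=\inf_X f$ is covered by [17, Proposition 4.1].

DEFINITION 2.2. An *$\varepsilon$-partition* of $C$ is a partition into finitely many sets, none of which contains points $x$, $y$ and $\frac{x+y}{2}$ with $\|x-y\|\geq\varepsilon$.

LEMMA 2.1. *There is a bounded midpoint separating function on $C$ if and only if $C$ has an $\varepsilon$-partition for every $\varepsilon>0$.*

PROOF. Given such a function $f$ and $\varepsilon>0$, cover the closure of $f(C)$ by finitely many intervals $(d-\delta(d,\varepsilon),d+\delta(d,\varepsilon))$. Their inverse images, made disjoint, form an $\varepsilon$-partition.

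Conversely, let $\chi_k:C\to I_k$, with $I_k$ finite, describe a $\frac1k$-partition. Choose a homeomorphism $\iota$ of $\prod_k I_k$ onto a subset of $[0,1]$, and put $f(x)=\iota((\chi_k(x))_k)$. Since $\iota^{-1}$ is uniformly continuous, for each $k$ points with sufficiently close values of $f$ have the same value of $\chi_k$. Q. E. D.

The first example, a classical device, shows that boundedness cannot be omitted.

EXAMPLE 2.1. Fix a basis of $X$ over $\mathbb Q$, and let $\sigma(x)\in\mathbb Q$ be the sum of the squares of the coordinates of $x$. Then

$$\sigma(x)+\sigma(y)-2\sigma\Big(\frac{x+y}{2}\Big)=\frac12\sigma(x-y).$$

Composing $\sigma$ with an injection of $\mathbb Q$ into the integers gives a midpoint separating function on $X$, with $\delta=\frac12$.

The second example combines the entropy function, whose bounded second differences were exploited by Ribe [16], with the reduction modulo a constant used in [7].

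EXAMPLE 2.2. Let $\Delta=\{x\in\ell_1 \mid x_i\geq0,\ \sum x_i=1\}$. This closed convex set is not weakly compact, but it carries a bounded midpoint separating function. To see this, take a free ultrafilter $\mathcal U$ on $\mathbb N$ and define $f(x)\in[0,2\pi)$ by

$$f(x)\equiv\lim_{n,\,\mathcal U}\ \sum_{i\leq n}x_i\log x_i\qquad\text{in }\mathbb R/2\pi\mathbb Z ,$$

where $0\log0=0$. For $m=\frac{x+y}{2}$, the number $f(x)+f(y)-2f(m)$ is congruent modulo $2\pi$ to

$$J=\sum_i\Big(x_i\log\frac{x_i}{m_i}+y_i\log\frac{y_i}{m_i}\Big).$$

Pinsker's inequality and the bounds $x_i,y_i\leq2m_i$ give $\frac14\|x-y\|_1^2\leq J\leq2\log2$. If the three values of $f$ lie in $(d-\delta,d+\delta)$ with $\delta\leq1$, the congruence is an equality, because $4+2\log 2<2\pi$. Hence $\|x-y\|_1^2<16\delta$.

Thus the convex hull of a sequence witnessing non-reflexivity is not enough for our purpose. Coefficients of both signs will be needed.

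## § 3. A Ramsey theorem for midpoints.

By a *vector* we mean in this section a finite sequence of rationals. Let $W$ be the set of finite words over the alphabet $\mathbb Q\setminus\{0\}$. It is a monoid under concatenation, and its identity is the empty word $\varnothing$. For a vector $x$, let $[x]\in W$ be the word obtained by deleting its zeros. For $\lambda\in\mathbb Q\setminus\{0\}$, the word $\lambda u$ is obtained by multiplying every letter of $u$ by $\lambda$. We put $0u=\varnothing$.

We first construct a probability vector which is reproduced, up to a small error, by halving and repeating it.

LEMMA 3.1. *For every positive integer $L$ there are vectors $t$ and $b$ of equal length such that $t\geq0$, $\|t\|_1=1$, $\|b\|_1=2/L$ and*

$$\Big[\frac{t+b}{2}\Big]\Big[\frac{t+b}{2}\Big]=[t]. \tag{3.1}$$

PROOF. Put $S_0=\varnothing$. To obtain $S_k$, append the letter $1$ to $S_{k-1}$, halve every letter, and write the result twice. Thus

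$$S_1=(\tfrac12,\tfrac12),\qquad S_2=(\tfrac14,\tfrac14,\tfrac12,\tfrac14,\tfrac14,\tfrac12).$$

By induction, $S_k$ consists of $2^j$ letters equal to $2^{-j}$ for each $j=1,\dots,k$, and deleting the letters $2^{-k}$ from $S_k$ leaves $S_{k-1}$.

Let $Lt$ be $S_L$ followed by one zero. Let $Lb$ have the entry $-2^{-L}$ wherever $Lt$ has the entry $2^{-L}$, the entry $1$ in the last place, and zeros elsewhere. The norms are as stated. The word $[L(t+b)]$ is $S_{L-1}$ followed by $1$, so (3.1) is the recursion defining $S_L$. Q. E. D.

An arbitrary partition may detect the error $b$, however small it is. We shall absorb it by means of a minimal idempotent, as in the algebraic proof of van der Waerden's theorem [3].

We recall the following facts from [10, Chapters 1, 2 and 4].

- The multiplication of a discrete semigroup $S$ extends to an associative multiplication on its Stone–Čech compactification $\beta S$. Right multiplication by any element of $\beta S$ is continuous, and so is left multiplication by any element of $S$.
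- A homomorphism of discrete semigroups extends to a continuous homomorphism of their compactifications. For a subsemigroup $S_0$ of $S$, this identifies $\beta S_0$ with the closure of $S_0$ in $\beta S$.
- Order idempotents by $e'\leq e$ if $e'=ee'=e'e$. A compact Hausdorff semigroup $K$ with continuous right multiplications has a minimal idempotent, and $eKe$ is a group for every minimal idempotent $e$.

For $\mathcal E,\mathcal E'\subset S^3$, the closures in $(\beta S)^3$ satisfy

$$\overline{\mathcal E}\cdot\overline{\mathcal E'}\subset\overline{\mathcal E\mathcal E'}. \tag{3.2}$$

To see this, first use the continuity of left multiplication by elements of $\mathcal E$, and then that of right multiplication.

Call a triple of words *arithmetic* if it has the form $([x],[\frac{x+y}{2}],[y])$ for vectors $x,y$ of equal length. The arithmetic triples form a submonoid $\mathcal A$ of $W^3$. By (3.2), its closure $\mathcal R$ is a compact subsemigroup of $(\beta W)^3$. The maps $u\mapsto\lambda u$ extend to continuous endomorphisms of $\beta W$, and by continuity

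$$\Big(\lambda q,\ \frac{\lambda+\mu}{2}q,\ \mu q\Big)\in\mathcal R\qquad\text{for all } q\in\beta W,\ \lambda,\mu\in\mathbb Q. \tag{3.3}$$

Fix a minimal idempotent $p$ of $\beta W$, and put

$$\mathbf p=(p,p,p),\qquad G=p(\beta W)p,\qquad H=\mathbf p\mathcal R\mathbf p .$$

Then $G$ is a group with identity $p$. By (3.3), $\mathbf p\in\mathcal R$. It is a minimal idempotent of $\mathcal R$, because each coordinate of an idempotent below $\mathbf p$ is an idempotent below $p$. Hence $H$ is a subgroup of $G^3$, and $H\subset\mathcal R$.

The next proof begins with a commutator argument familiar from the theory of subdirect products.

LEMMA 3.2. *There are an abelian group $\Gamma$ and a map $F:\beta W\to\Gamma$ such that, for all $q,q'\in\beta W$,*

i) $F(qq')=F(q)+F(q')$ *and* $F(-q)=-F(q)$;

ii) *if $F(q)+F(q')=0$, then $(pqp,\ p,\ pq'p)\in H$.*

PROOF. Let $g,g'\in G$. Multiplying triples of the form (3.3) by $\mathbf p$ on both sides, we see that $H$ contains

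$$\big(g,\ p,\ p(-g)p\big)\qquad\text{and}\qquad\big(g',\ p(\tfrac12g')p,\ p\big).$$

Their commutator is $(gg'g^{-1}g'^{-1},p,p)$. By symmetry, $H$ also contains $(p,p,gg'g^{-1}g'^{-1})$. The elements $(p(2g)p,g,p)$ and $(p,g',p(2g')p)$ of $H$ give $(p,gg'g^{-1}g'^{-1},p)$ in the same way. So $H$ contains the commutator subgroup of $G^3$. Therefore $H$ is normal and $\Gamma=G^3/H$ is abelian. We write $\Gamma$ additively.

For $j=1,2,3$, let $F_j(q)\in\Gamma$ be the class of the triple with $pqp$ in place $j$ and $p$ in the other places. Then $F_j(\varnothing)=0$, and

$$(pq_1p,\,pq_2p,\,pq_3p)\in H\quad\text{if and only if}\quad F_1(q_1)+F_2(q_2)+F_3(q_3)=0. \tag{3.4}$$

In particular, this sum vanishes on $\mathcal R$. The triples $(q,\frac12q,\varnothing)$ and $(\varnothing,\frac12q,q)$ belong to $\mathcal R$, so

$$F_1(q)=-F_2(\tfrac12q)=F_3(q).$$

Let $F(q)$ be this common value. The triple

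$$(q,\tfrac12q,\varnothing)\,(\varnothing,\tfrac12q',q')=\big(q,\tfrac12(qq'),q'\big)$$

also belongs to $\mathcal R$, which gives $F(q)-F(qq')+F(q')=0$. The triple $(q,\varnothing,-q)$ gives $F(-q)=-F(q)$. Finally, ii) is (3.4) with $q_2=\varnothing$. Q. E. D.

Now adjoin two new letters $P$ and $M$ to the alphabet, and let $W'\supset W$ be the resulting monoid of words. Let $a\in W$ be the word consisting of the single letter $1$. Later $P$, $M$ and $a$ will stand for $t$, $-t$ and $b$. Keeping them formal makes the next lemma independent of $L$. Define subsets of $(W')^3$ by

$$\mathcal B^+=\big\{\big(Pca,\ P,\ a(-c)P\big)\ \big|\ c\in W\big\},$$

$$\mathcal B^-=\big\{\big(Mc(-a),\ M,\ (-a)(-c)M\big)\ \big|\ c\in W\big\},$$

$$\mathcal L=\mathcal A\,\mathcal B^+\mathcal A\,\mathcal B^-\mathcal A .$$

Write $\mathcal L^n$ for the set of products of $n$ elements of $\mathcal L$. An *$r$-colouring* of a set is a map from it into $\{1,\dots,r\}$.

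LEMMA 3.3. *For all positive integers $r$ and $n$ there is a finite set $\mathcal S\subset\mathcal L^n$ such that, for every $r$-colouring of $W'$, the three words of some triple in $\mathcal S$ have the same colour.*

PROOF. Put $q=pa(-p)$. Then $-q=(-p)(-a)p$, so that

$$pq=q,\qquad(-q)p=-q,\qquad F(q)=F(a).$$

By Lemma 3.2, the group $H$ contains

$$g_1=\big(p,\ p,\ pa(-q)\big),\qquad g_2=\big(qap,\ p,\ p(-a)(-q)\big),\qquad g_3=\big(q(-a)p,\ p,\ p\big).$$

Their inverses therefore lie in $\mathcal R=\overline{\mathcal A}$. Multiplication by a word is continuous on either side. Letting $c$ tend to $q$, we obtain

$$h^+=\big(Pqa,\ P,\ a(-q)P\big)\in\overline{\mathcal B^+},\qquad h^-=\big(Mq(-a),\ M,\ (-a)(-q)M\big)\in\overline{\mathcal B^-}.$$

By (3.2), the product $g_1^{-1}h^+g_2^{-1}h^-g_3^{-1}$ belongs to $\overline{\mathcal L}$. Its three coordinates, with inverses taken in $G$, are

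$$p\cdot P\cdot qa\,(qap)^{-1}\cdot M\cdot q(-a)\,\big(q(-a)p\big)^{-1},$$

$$p\cdot P\cdot p\cdot M\cdot p,$$

$$\big(pa(-q)\big)^{-1}a(-q)\cdot P\cdot\big(p(-a)(-q)\big)^{-1}(-a)(-q)\cdot M\cdot p .$$

Since $g=pg=gp$ for $g\in G$, all three equal $pPpMp$. Hence, with $z=(pPpMp)^n$, the triple $(z,z,z)$ belongs to $\overline{\mathcal L^n}$.

Given an $r$-colouring of $W'$, some colour class $D$ belongs to the ultrafilter $z$. Then $\overline D\times\overline D\times\overline D$ is a neighbourhood of $(z,z,z)$, so it contains a triple of $\mathcal L^n$. As $\overline D\cap W'=D$, this triple is monochromatic.

Finally, the colourings which make a given triple monochromatic form an open subset of the compact space $\{1,\dots,r\}^{W'}$. Finitely many triples therefore suffice. Q. E. D.

DEFINITION 3.1. Vectors $x,y\in\mathbb Q^N$ form an *$(n,\eta)$-pair* if

$$x=\sum_{i=1}^n(t_{4i-3}-t_{4i-1})+e,\qquad y=\sum_{i=1}^n(t_{4i-2}-t_{4i})+e',$$

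where $\|e\|_1,\|e'\|_1\leq\eta$, each $t_j$ is non-negative with $\|t_j\|_1=1$, and the support of $t_j$ lies entirely before that of $t_{j+1}$.

PROPOSITION 3.1. *For all positive integers $r,n$ and every $\eta>0$ there are an integer $N$ and a finite set $\mathcal P$ of $(n,\eta)$-pairs in $\mathbb Q^N$ with the following property. For every $r$-colouring of $\mathbb Q^N$ there is $(x,y)\in\mathcal P$ such that $x$, $y$ and $\frac{x+y}{2}$ have the same colour.*

PROOF. Take $\mathcal S$ from Lemma 3.3. Let $\kappa$ bound the sum of the absolute values of the rational letters in each word occurring in $\mathcal S$. Choose $L$ with $2\kappa/L\leq\eta$, and take $t,b$ from Lemma 3.1. Let $\phi:W'\to W$ be the homomorphism sending $P$ to $[t]$, $M$ to $[-t]$, and each rational letter $\lambda$ to $[\lambda b]$.

We claim that for each $(u_1,u_2,u_3)\in\mathcal S$ there is an $(n,\eta)$-pair $(x,y)$ with

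$$[x]=\phi(u_1),\qquad\Big[\frac{x+y}{2}\Big]=\phi(u_2),\qquad[y]=\phi(u_3). \tag{3.5}$$

If $v$ is a vector or a word of $W$, let $\hat v$ be the vector obtained by replacing each entry $\lambda$ by the block $\lambda b$. Factor the triple as in the definition of $\mathcal L^n$, and assign a pair of vectors of equal length to each factor:

- to $([v],[\frac{v+w}{2}],[w])\in\mathcal A$, the vectors $\hat v$ and $\hat w$;
- to the element of $\mathcal B^+$ with parameter $c$, the vectors $(t,\hat c,b)$ and $(b,-\hat c,t)$;
- to the element of $\mathcal B^-$ with parameter $c$, the vectors $(-t,\hat c,-b)$ and $(-b,-\hat c,-t)$.

Each pair satisfies (3.5) for its factor. In the last two cases this follows from (3.1), since the midpoint is $\pm(\frac{t+b}{2},0,\frac{t+b}{2})$. Concatenating the pairs gives $x$ and $y$ satisfying (3.5). The blocks $\pm t$ occur in the order required by Definition 3.1. The remaining entries of $x$, and those of $y$, have $\ell_1$-norm at most $\kappa\|b\|_1\leq\eta$. This proves the claim.

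Fix one such pair for each triple of $\mathcal S$. After appending zeros, all these pairs lie in one space $\mathbb Q^m$. Let $V$ be the finite set of words appearing in (3.5). If $w\in V$ has length $l$, the vectors $v\in\mathbb Q^N$ with $[v]=w$ correspond, through their supports, to the $l$-element subsets of $\{1,\dots,N\}$. Applying Ramsey's theorem once for each $w\in V$, we find $N$ with the following property. For every $r$-colouring of $\mathbb Q^N$ there is an $m$-element set $I\subset\{1,\dots,N\}$ such that, for each $w\in V$, all vectors $v$ supported in $I$ with $[v]=w$ have one colour $\chi(w)$.

Let $\mathcal P$ consist of the chosen pairs, transferred in increasing order of coordinates to all $m$-element subsets of $\{1,\dots,N\}$. Given an $r$-colouring of $\mathbb Q^N$, take $I$ and $\chi$ as above. Colour $u\in W'$ by $\chi(\phi(u))$ if $\phi(u)\in V$, and arbitrarily otherwise. Some triple of $\mathcal S$ is then monochromatic. By (3.5), its pair, placed on $I$, has the required property. Q. E. D.

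## § 4. The characterization of superreflexivity.

A normed space $E$ is *finitely representable* in $X$ if, for every $\eta>0$, each finite-dimensional subspace of $E$ is $(1+\eta)$-isomorphic to a subspace of $X$. This relation is transitive. The space $X$ is *superreflexive* if every Banach space finitely representable in it is reflexive.

We shall use the theorem of Brunel and Sucheston on equal-signs-additive bases ([5]; see also [14, Section 2]). *If $X$ is not superreflexive, there is a norm $\|\cdot\|_E$ on the finitely supported real sequences, with unit vectors $e_i$ of norm one, such that the resulting space is finitely representable in $X$ and:*

(E1) *inserting or deleting zero coordinates does not change the norm;*

(E2) *replacing two consecutive coordinates by their sum does not increase the norm, and does not change it if they have the same sign.*

Put

$$s_n=\Big\|\sum_{i=1}^n(e_{2i-1}-e_{2i})\Big\|_E .$$

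Alternating blocks in such a basis are also used in [14], to construct metric embeddings.

LEMMA 4.1. *If $X$ is not superreflexive, the norm $\|\cdot\|_E$ can be chosen so that $\sup_ns_n=\infty$.*

PROOF. Suppose that $s=\sup_n s_n$ is finite. By (E1), (E2) and convexity,

$$s_1\max_i|\alpha_i|\leq\Big\|\sum_i\alpha_i(e_{2i-1}-e_{2i})\Big\|_E\leq2s\max_i|\alpha_i| .$$

So the completion contains an isomorphic copy of $c_0$. By James's distortion theorem [11], it contains a $(1+\eta)$-isomorphic copy for every $\eta>0$. Since $\ell_1^m$ embeds isometrically in $\ell_\infty^{2^m}$, the space $\ell_1$ is finitely representable in $X$. We may then replace $\|\cdot\|_E$ by the $\ell_1$-norm, for which $s_n=2n$. Q. E. D.

THEOREM 4.1. *For a real Banach space $X$, the following are equivalent.*

i) *$X$ is superreflexive.*

ii) *There is a bounded midpoint separating function on $B_X$.*

iii) *$B_X$ has an $\varepsilon$-partition for every $\varepsilon>0$.*

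iv) *$B_X$ has an $\varepsilon$-partition for some $\varepsilon\in(0,2)$.*

PROOF. If i) holds, $X$ has an equivalent uniformly convex norm [6], and its restriction to $B_X$ satisfies ii). Lemma 2.1 shows that ii) implies iii), and iii) clearly implies iv).

Suppose that $X$ is not superreflexive. Let $0<\varepsilon<2$, and let $B_X$ be partitioned into $r$ sets. We show that this is not an $\varepsilon$-partition. Take $\|\cdot\|_E$ from Lemma 4.1, and choose $n$ and $\eta>0$ such that

$$2s_n-2-2\eta\geq\varepsilon\rho,\qquad\text{where }\rho=(1+\eta)(s_n+\eta). \tag{4.1}$$

Let $(x,y)$ be any $(n,\eta)$-pair. By (E1) and (E2), in computing the norm of a linear combination of the $t_j$ we may replace each $t_j$ by $e_j$. Since $\|\cdot\|_E\leq\|\cdot\|_1$, this gives

$$\|x\|_E,\ \|y\|_E\leq s_n+\eta. \tag{4.2}$$

The main part of $x-y$ has the coefficients $(1,-1,-1,1)$ repeated $n$ times. By (E2), its norm is that of the vector $(1,-2,2,\dots,-2,1)$ of length $2n+1$. This vector differs from $(0,-2,2,\dots,-2,2)$, whose norm is $2s_n$, by $e_1-e_{2n+1}$. Therefore

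$$\|x-y\|_E\geq2s_n-2-2\eta. \tag{4.3}$$

Take $N$ from Proposition 3.1 for $r,n,\eta$, and a linear map $U:\mathbb R^N\to X$ with

$$\|v\|_E\leq\|Uv\|\leq(1+\eta)\|v\|_E .$$

Colour $v\in\mathbb Q^N$ by the set of the partition containing $Uv/\rho$ if this point lies in $B_X$, and arbitrarily otherwise. There is an $(n,\eta)$-pair $(x,y)$ for which $x$, $y$ and $\frac{x+y}{2}$ have the same colour. By (4.2), the points $Ux/\rho$, $Uy/\rho$ and their midpoint lie in $B_X$, hence in one set of the partition. By (4.1) and (4.3), $\|Ux/\rho-Uy/\rho\|\geq\varepsilon$. Thus iv) fails. Q. E. D.

REMARK. Suppose that $X$ is uniformly non-square, so that for some $\delta\in(0,1)$ we have $\min\{\|x+y\|,\|x-y\|\}\leq2-2\delta$ on $B_X$. Then $(1-\delta)B_X$ and its complement in $B_X$ form a $(2-\delta)$-partition. So the implication from iv) to i) extends James's theorem on such spaces from two concentric pieces to any finite number of arbitrary pieces.

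An *$\varepsilon$-tree of height $h$* is a family $\{x_\tau\}$, indexed by the binary strings of length at most $h$, such that $x_\tau=\frac12(x_{\tau0}+x_{\tau1})$ and $\|x_{\tau0}-x_{\tau1}\|\geq\varepsilon$ whenever $\tau$ has length less than $h$. Its *root* is the point indexed by the empty string. James [12] characterized non-superreflexive spaces by the presence of arbitrarily high $\varepsilon$-trees in the ball, for some $\varepsilon>0$. This property survives every finite partition.

COROLLARY 4.1. *If $X$ is not superreflexive and $B_X$ is partitioned into finitely many sets, then one of them contains $\varepsilon$-trees of every height for every $\varepsilon\in(0,2)$.*

PROOF. Otherwise, as there are finitely many sets, there are $\varepsilon\in(0,2)$ and $h$ such that none of them contains an $\varepsilon$-tree of height $h$. For $x\in B_X$, let $h(x)<h$ be the greatest height of an $\varepsilon$-tree with root $x$ inside the set containing $x$. If $x$, $y$ and their midpoint lie in one set and $\|x-y\|\geq\varepsilon$, then

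$$h\Big(\frac{x+y}{2}\Big)\geq1+\min\{h(x),h(y)\}.$$

Subdividing each set according to the value of $h(x)$ therefore gives an $\varepsilon$-partition, contrary to Theorem 4.1. Q. E. D.

## § 5. An application to super weakly compact sets.

For a free ultrafilter $\mathcal U$ on $\mathbb N$ and a bounded set $K\subset X$, let $K^{\mathcal U}$ be the set of elements of the ultrapower $X^{\mathcal U}$ represented by sequences in $K$. A bounded closed convex set $K$ is *super weakly compact* if every $K^{\mathcal U}$ is relatively weakly compact.

THEOREM 5.1. *Let $K$ be a non-empty bounded closed convex subset of a real Banach space $X$, with $K=-K$. Then $K$ is super weakly compact if and only if there is a bounded midpoint separating function on $K$.*

PROOF. The "only if" part is known in stronger forms [8]; we include a short argument. If $K$ contained $\varepsilon$-trees of every height, then $K^{\mathcal U}$ would contain an infinite $\varepsilon$-tree. A weakly compact convex set contains no such tree [2, Chapter 5]. So for each $\varepsilon>0$ the heights are bounded, and the subdivision used in Corollary 4.1 gives an $\varepsilon$-partition of $K$. Now apply Lemma 2.1.

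For the "if" part, suppose that $K^{\mathcal U}$ is not relatively weakly compact in $Y=X^{\mathcal U}$. Choose $\theta>0$ and a point $z^{**}$ of its weak\* closure in $Y^{**}$ with $\operatorname{dist}(z^{**},Y)>\theta$. Following James's construction, choose successively $\psi_k\in B_{Y^*}$ vanishing at $z_1,\dots,z_{k-1}$ with $z^{**}(\psi_k)>\theta$, and $z_k\in K^{\mathcal U}$ with $\psi_j(z_k)>\theta$ for $j\leq k$. Then

$$\psi_k(z_i)=0\quad(i<k),\qquad\psi_k(z_i)>\theta\quad(i\geq k).$$

Let $K\subset RB_X$, and let $K$ be partitioned into $r$ sets. Apply Proposition 3.1 with $n=1$ and $\eta=\min\{1,\theta/(4R)\}$. For $(x,y)\in\mathcal P$ we have $x-y=t_1-t_2-t_3+t_4+e-e'$. Evaluating $\psi_k$, where $k$ is the first index in the support of $t_4$, we get

$$\Big\|\sum_{i=1}^N(x_i-y_i)z_i\Big\|>\theta-2\eta R\geq\frac\theta2 .$$

As $\mathcal P$ is finite, these strict inequalities remain true when $z_1,\dots,z_N$ are replaced by suitable terms $z_1',\dots,z_N'\in K$ of their representing sequences.

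Since $K$ is convex and symmetric, the point $Uv=\frac13\sum_i v_iz_i'$ lies in $K$ whenever $\|v\|_1\leq3$. Colour such $v\in\mathbb Q^N$ by the set containing $Uv$, and the other vectors arbitrarily. Every vector occurring in $\mathcal P$ has $\ell_1$-norm at most $2+\eta\leq3$. Proposition 3.1 thus gives two points of $K$, at distance greater than $\theta/6$, which lie in one set together with their midpoint. So $K$ has no $\frac\theta6$-partition, and Lemma 2.1 completes the proof. Q. E. D.

REMARK. By Example 2.2, the hypothesis $K=-K$ cannot be dropped. The proof of Proposition 3.1 is particular to three points. We do not know whether Theorem 4.1 remains true when midpoint triples are replaced by arithmetic progressions of four or more terms.

## References

[1] F. A. BEHREND, *On sets of integers which contain no three terms in arithmetical progression*, Proc. Nat. Acad. Sci. U.S.A., 32 (1946), pp. 331–332.

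[2] Y. BENYAMINI and J. LINDENSTRAUSS, Geometric Nonlinear Functional Analysis, Vol. 1, Amer. Math. Soc., 2000.

[3] V. BERGELSON, H. FURSTENBERG, N. HINDMAN and Y. KATZNELSON, *An algebraic proof of van der Waerden's theorem*, Enseign. Math., 35 (1989), pp. 209–215.

[4] J. BORWEIN, A. J. GUIRAO, P. HÁJEK and J. VANDERWERFF, *Uniformly convex functions on Banach spaces*, Proc. Amer. Math. Soc., 137 (2009), pp. 1081–1091.

[5] A. BRUNEL and L. SUCHESTON, *On J-convexity and some ergodic super-properties of Banach spaces*, Trans. Amer. Math. Soc., 204 (1975), pp. 79–90.

[6] P. ENFLO, *Banach spaces which can be given an equivalent uniformly convex norm*, Israel J. Math., 13 (1972), pp. 281–288.

[7] P. ERDŐS, R. L. GRAHAM, P. MONTGOMERY, B. L. ROTHSCHILD, J. SPENCER and E. G. STRAUS, *Euclidean Ramsey theorems I*, J. Combin. Theory Ser. A, 14 (1973), pp. 341–363.

[8] G. GRELIER and M. RAJA, *On uniformly convex functions*, J. Math. Anal. Appl., 505 (2022); arXiv:2102.03086.

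[9] A. W. HALES and R. I. JEWETT, *Regularity and positional games*, Trans. Amer. Math. Soc., 106 (1963), pp. 222–229.

[10] N. HINDMAN and D. STRAUSS, Algebra in the Stone–Čech Compactification, 2nd ed., de Gruyter, 2012.

[11] R. C. JAMES, *Uniformly non-square Banach spaces*, Ann. of Math., 80 (1964), pp. 542–550.

[12] R. C. JAMES, *Some self-dual properties of normed linear spaces*, Ann. of Math. Studies, 69 (1972), pp. 159–175.

[13] E. ODELL, H. P. ROSENTHAL and Th. SCHLUMPRECHT, *On weakly null FDD's in Banach spaces*, Israel J. Math., 84 (1993), pp. 333–351.

[14] M. I. OSTROVSKII and B. RANDRIANANTOANINA, *A new approach to low-distortion embeddings of finite metric spaces into non-superreflexive Banach spaces*, J. Funct. Anal., 273 (2017), pp. 598–651; arXiv:1609.06618.

[15] B. T. POLJAK, *Existence theorems and convergence of minimizing sequences in extremum problems with restrictions*, Soviet Math. Dokl., 7 (1966), pp. 72–75.

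[16] M. RIBE, *Examples for the nonlocally convex three space problem*, Proc. Amer. Math. Soc., 73 (1979), pp. 351–355.

[17] S. TAGAWA, *On a convergence of minimizing sequences for uniformly convex functions*, Bull. Math. Statist., 17 (1976), pp. 1–16.
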